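# Integral Generalized Max Flow in Series-Parallel Graphs: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The integral generalized max flow problem is NP-hard on series-parallel graphs, where it can be solved in pseudo-polynomial time. We ask how its complexity on these graphs depends on the set of multipliers that the arcs may carry, and we answer this for every set of positive rationals. If all multipliers are unit fractions, a greedy strategy is optimal, and a maximum flow on $m$ arcs can be found with $\mathcal O(m^2\log m)$ arithmetic operations. If all multipliers are integers, a $(1-\varepsilon)$-approximate flow that violates no constraint can be found in time $(m/\varepsilon)^{\mathcal O(1/\varepsilon)}$ times a polynomial in the input length. As soon as one integer other than 1 is allowed, there is no fully polynomial scheme unless P = NP, and the order $1/\varepsilon$ of the exponent is optimal under the Exponential Time Hypothesis. For every other set of multipliers, it is NP-hard to decide whether any flow can reach the sink.

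**Keywords:** generalized flow, integral flow, series-parallel graphs, greedy algorithm, approximation scheme

## 1 Introduction

Let $G$ be a directed graph with $m$ arcs, source $s$ and sink $t$. Each arc $e$ has an integral capacity $c_e\ge0$ and a rational multiplier $\gamma_e>0$, both encoded in binary. If $f(e)$ units enter $e$, then $\gamma_ef(e)$ units leave it. In this paper, a *flow* is a mapping $f$ on the arcs such that

- $0\le f(e)\le c_e$ for every arc $e$,
- $f(e)$ and $\gamma_ef(e)$ are integers for every arc $e$,
- at each node other than $s$ and $t$, the amount arriving equals the amount leaving.

The *input* $\operatorname{in}(f)$ is the amount leaving $s$, and the *output* $\operatorname{out}(f)$ is the amount reaching $t$. The integral generalized max flow problem asks for a flow of maximum output.

The problem arises in the disposition of empty freight cars, where multipliers describe the rates at which one type of car may replace another [2, 4, 5]. Only a few rates occur there, typically one big car for two small ones. It is therefore natural to ask which multipliers make the problem hard.

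Sahni [13] proved NP-hardness by a reduction from Subset Sum. Beygang, Krumke and Zeck [2] (see also [9]) observed that this reduction uses a series-parallel graph. For such graphs, they showed that the continuous problem is solved by a greedy strategy and that its optimality condition fails for integral flows. They solved the integral problem in time $\mathcal O(m^5C^4\Gamma^2)$, where $C$ and $\Gamma$ bound the capacities and multipliers. Holzhauser, Krumke and Thielen [6] gave a pseudo-polynomial algorithm for the extension to convex outflow functions. Engels et al. [4] studied the multipliers 1 and 2, and Engels and Schrader [5] obtained hardness and approximation results for a cost version on bipartite graphs. We are not aware of an earlier approximation scheme for the series-parallel problem, or of a classification by multipliers.

We prove the following result. Here $L$ is the encoding length of the instance, and ETH stands for the Exponential Time Hypothesis.

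**Theorem 1.1.** *Let $S$ be a nonempty set of positive rationals. Consider the integral generalized max flow problem on two-terminal series-parallel graphs with all multipliers in $S$.*

(a) *If $S\subseteq\{1,\frac12,\frac13,\dots\}$, a maximum flow can be computed with $\mathcal O(m^2\log m)$ arithmetic operations, including rounding, on numbers of polynomial length.*

(b) *If $S\subseteq\{1,2,3,\dots\}$ and $S\ne\{1\}$, then for $0<\varepsilon<1$ a flow with at least $1-\varepsilon$ times the maximum output can be computed in time $(m/\varepsilon)^{\mathcal O(1/\varepsilon)}L^{\mathcal O(1)}$. Time polynomial in $L$ and $1/\varepsilon$ is impossible unless P = NP. Time $F(\varepsilon)L^{o(1/\varepsilon)}$, for any function $F$, is impossible unless ETH fails.*

(c) *In all other cases, it is NP-hard to decide whether the maximum output is positive.*

Thus the direction of a substitution matters. The set $\{1,\frac12\}$ falls under (a), the set $\{1,2\}$ under (b), and their union under (c). The main contribution is the approximation scheme in (b).

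A *two-terminal series-parallel graph* (sp graph) is one of the following:

- a single arc from its source to its sink,
- the *series composition* of sp graphs $H_1$ and $H_2$, in which the sink of $H_1$ becomes the source of $H_2$,
- the *parallel composition* of sp graphs $H_1$ and $H_2$, which then share their source and their sink.

We fix a binary decomposition tree of $G$, which can be found in linear time [15]. The subgraphs belonging to its nodes are called *components*, and $|H|$ is the number of arcs of a component $H$.

One might hope to obtain an approximation scheme by rounding the tables of the pseudo-polynomial algorithm, as Ibarra and Kim [7] did for the knapsack problem. Two arcs in series show the obstacle. Let the first have capacity 1 and multiplier $N$, and let the second have multiplier 1. The optimum is $N$ if the second arc has capacity $N$, and it is 0 if that capacity is $N-1$. So a component may have to accept a large input exactly, while its output must stay below an exact bound. We will show that the output of a flow can either be lowered slightly *without changing its input*, or is close to the value of one of a few convex functions that can be computed in advance.

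## 2 Integral Generalized Max Flow for Unit Fraction Multipliers

Replace each arc with multiplier $1/k$ and capacity $c$ by the opposite arc with multiplier $k$ and capacity $\lfloor c/k\rfloor$, and exchange $s$ and $t$. The flows of the two networks correspond to each other, with input and output exchanged. Part (a) therefore amounts to maximizing the *input* for integral multipliers. Unless stated otherwise, all multipliers in Sections 2 and 3 are positive integers.

Summing the conservation constraints of a flow $f$ on a component $H$ gives
$$\operatorname{out}(f)=\operatorname{in}(f)+\sum_{e\in H}(\gamma_e-1)f(e)\ \ge\ \operatorname{in}(f).\tag{1}$$

### 2.1 Dynamic Programming Algorithm

We will compute the *minimum* output as a function of the input. For use in Section 3, we also allow certain lower bounds. All intervals of inputs consist of integers.

**Definition 2.1.** Let $r$ assign a nonnegative integer to each component $H'$ of $H$, including $H$ itself, and put $b(H')=\sum_{e\in H'}(\gamma_e-1)r(e)$. We call $r$ a *plan* for $H$ if

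- $r(H')=r(H_1)+r(H_2)$ whenever $H'$ is the parallel composition of $H_1$ and $H_2$,
- $r(H_1)\le r(H')$ and $r(H_2)\le r(H')+b(H_1)$ whenever $H'$ is their series composition.

A flow *respects* $r$ if its restriction to each $H'$ has input at least $r(H')$. For integral capacities $u\le c$, the *curve* of $(r,u)$ is the function
$$\Phi(x)=\min\{\operatorname{out}(f): f\le u\text{ is a flow on }H\text{ that respects }r,\ \operatorname{in}(f)=x\},$$
defined wherever such a flow exists.

The zero function is a plan. If $H$ is composed of $H_1$ and $H_2$, we write $\Phi_1,\Phi_2$ for the curves obtained by restricting $r$ and $u$.

**Lemma 2.1.** *The domain of $\Phi$ is empty or an interval starting at $r(H)$. The increments $\Phi(x+1)-\Phi(x)$ are positive and nondecreasing. For a parallel composition,*
$$\Phi(x)=\min_{x_1+x_2=x}\bigl(\Phi_1(x_1)+\Phi_2(x_2)\bigr).\tag{2}$$
*For a series composition and $x\ge r(H)$,*
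$$\Phi(x)=\Phi_2(\Phi_1(x)).\tag{3}$$
*In both formulas, one side is defined if and only if the other is.*

*Proof.* We use induction on the decomposition. For an arc $e$, we have $\Phi(x)=\gamma_ex$ on $[r(e),u_e]$.

In a parallel composition, a flow respects $r$ if and only if both restrictions do. This gives (2). The increments of $\Phi$ are then obtained by merging the two sorted lists of increments.

In a series composition, consider a flow $f\le u$ that respects $r$, has input $x$, and sends $z$ units through the middle node. By (1),
$$z\ge\Phi_1(x)\ge x+b(H_1)\ge r(H_2).\tag{4}$$
Hence $\Phi_2$ is defined at $\Phi_1(x)$, and $\operatorname{out}(f)\ge\Phi_2(z)\ge\Phi_2(\Phi_1(x))$. Conversely, minimizers for the two parts can be concatenated. This proves (3).

By (4), which holds for $\Phi_1(x)$ whenever $x\ge r(H)$, the only further restrictions on $x$ are upper bounds on $x$ and on $\Phi_1(x)$. So the domain has the stated form. Finally, $\Phi(x+1)-\Phi(x)$ is the sum of the increments of $\Phi_2$ over $[\Phi_1(x),\Phi_1(x+1)]$. As $x$ grows, these intervals move to the right, and their lengths are positive and nondecreasing. □

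Merging and composing lists of slopes is the method used for ordinary and for continuous generalized flows in [1, 2, 3]. In our setting, rounding in (3) creates additional pieces, and we have to bound their number.

**Lemma 2.2.** *A curve has at most $m+2m\log_2m$ linear pieces. It can be computed, together with a minimizing flow for any given $x$ in its domain, with $\mathcal O(m^2\log m)$ arithmetic operations on numbers of polynomial length.*

*Proof.* Call an interval $[x,x+1]$ of the domain a *step*. We partition the steps into *singles* and *runs*. A run consists of consecutive steps with equal increments, and no two runs may be adjacent. We maintain such a partition with at most $|H|$ runs and at most $2|H|\log_2|H|$ singles. An arc needs at most one run.

For a parallel composition, merge the two lists without splitting runs. Runs that become adjacent come from different lists, so there are at most $2\min(|H_1|,|H_2|)$ adjacent pairs. In each pair, turn the last step of the first run into a single. The bound on the singles is preserved, because $a\log_2a+a'\log_2a'+\min(a,a')\le(a+a')\log_2(a+a')$.

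For a series composition, declare $[x,x+1]$ a single if it is a single of $\Phi_1$ or if $[\Phi_1(x),\Phi_1(x+1)]$ contains a single of $\Phi_2$. Each old single gives rise to at most one new single. A maximal stretch of other steps lies in one run of $\Phi_1$ and is mapped into one run of $\Phi_2$. Its increments are therefore equal, and we make it a run. Different stretches belong to different pairs of runs, and both members of the pair move monotonically. Hence there are at most $|H_1|+|H_2|$ runs.

Each composition takes one scan of both lists, and all values and increments are at most $\sum_e\gamma_ec_e$. A minimizer is recovered from the root downwards. At a series composition we use (3). At a parallel composition we count how many of the first $x-r(H)$ steps came from each list. □

Take $r=0$ and $u=c$ in the reversed network. The right end of the domain of $\Phi$ is then the maximum input, and Lemma 2.2 yields a corresponding flow. This proves Theorem 1.1(a).

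### 2.2 Greedy Strategy

The algorithm can be viewed as a fast implementation of an integral counterpart to the greedy strategy of [2]. Augmenting paths have to be replaced by flows that deliver a single unit.

**Theorem 2.3.** *Let $G$ be an sp graph with unit fraction multipliers. Start with $f=0$. As long as possible, choose a flow $g\le c-f$ with output 1 and minimum input, and add it to $f$. Then $f$ always has minimum input among the flows with its output, and the final $f$ is a maximum flow.*

*Proof.* We work in the reversed network with $r=0$ and $u=c$. We claim that, if $f$ attains $\Phi(x)$ and $\Phi(x+1)$ is defined, then some $f'\ge f$ attains $\Phi(x+1)$.

This is clear for an arc. In a composition, both restrictions of $f$ are minimizers. For a series composition, this uses that $\Phi_2$ is strictly increasing. In the parallel case, $f$ uses $x$ smallest increments of the merged list, and we apply the claim to a part whose next increment is smallest. In the series case, we apply it once to $H_1$ and $\Phi_1(x+1)-\Phi_1(x)$ times to $H_2$.

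Thus $f'-f$ is available to the greedy strategy, and any best choice also leads to output $\Phi(x+1)$. □

## 3 Integral Generalized Max Flow for Integral Multipliers

In this section, we construct the approximation scheme. Put
$$K=\lceil6/\varepsilon\rceil,\qquad\eta=1/K,\qquad\delta=1/(mK).$$
First, we show how to lower the output of a flow in a controlled way. Then we use this to keep the lists of a dynamic program short. The enumeration of plans below plays the role that the enumeration of large items plays in Sahni's knapsack scheme [14].

### 3.1 Lowering the Output at Fixed Input

Let $f$ be a flow on a component $H$. We number the input units and the output units of each component of $H$, and relate them as follows:

- on an arc $e$, input unit $i$ has the output units $(i-1)\gamma_e+1,\dots,i\gamma_e$ as its children,
- in a series composition, output unit $i$ of $H_1$ is input unit $i$ of $H_2$,
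- in a parallel composition, the units of $H_1$ precede those of $H_2$ at both terminals.

This gives an ordered forest whose roots are the input units of $H$ and whose leaves are its output units. In every component, the output units descending from an interval of input units form an interval, which can be computed in polynomial time.

*Deleting* input units, together with their descendants, gives a flow $f'\le f$. The forest of $f'$ is the remaining forest, in the same order. The algorithm never lists the forest and only handles intervals of units.

**Definition 3.1.** Let $Z$ be a set of output units of $H$. The units in $Z$ and their ancestors are *sentinels*. A *fork* is a unit with at least two children that are sentinels. It *lies on* the arc that it enters.

An input unit of a component $H'$ is *fixed in $H'$* if at least two of its descendants among the output units of $H'$ are sentinels. Otherwise it is *free in $H'$*. A *gap* of $H'$ is a possibly empty interval of output units of $H'$ that contains no sentinel and descends from a single input unit of $H'$.

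Let $r(H')$ be the number of units that are fixed in $H'$. In particular, $r(e)$ is the number of forks on $e$.

**Lemma 3.1.** *The function $r$ is a plan, and $f$ respects it. Given only $H$ and $K$, one can list in time $(mK)^{\mathcal O(K)}$ a set of plans that contains $r$ for every $f$ and every $Z$ with $|Z|\le K$.*

*Proof.* Clearly $f$ satisfies the lower bounds, and $r$ is additive over parallel compositions.

Let $H'$ be the series composition of $H_1$ and $H_2$. A unit fixed in $H_1$ is fixed in $H'$, so $r(H_1)\le r(H')$. A unit fixed in $H_2$ is a sentinel and descends from a unit fixed in $H'$. Follow the sentinel descendants of these $r(H')$ units through $H_1$. Their number grows only at forks, and by at most $\gamma_e-1$ at a fork on $e$. Hence $r(H_2)\le r(H')+b(H_1)$.

There are at most $|Z|$ forks. For each of them, record its arc and the nearest fork among its proper ancestors, if there is one. An input unit of $H'$ is fixed in $H'$ if and only if its tree contains a fork on an arc of $H'$. In that case there is a unique topmost such fork, since the last common ancestor of two forks is a fork. So $r(H')$ is the number of forks in $H'$ that have no recorded ancestor in $H'$.

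Thus the records determine $r$. We enumerate all $(mK)^{\mathcal O(K)}$ possible collections of at most $K$ records and keep the resulting functions that are plans. □

The curves of $(r,c)$, for $r$ in this list, are called the *basic curves* of $H$. They include the curve of the zero plan. The next lemma is the core of the algorithm.

**Lemma 3.2.** *Let $f$ be a flow on $H$ with input $x$, let $r$ be the plan given by $f$ and $Z$, and let $\Phi$ be the curve of $(r,c)$. Let $Y$ be an integer with $\Phi(x)\le Y<\operatorname{out}(f)$. In time polynomial in $L$ and $|Z|$, one can find a flow $g$ with input $x$ that respects $r$, and a union $U$ of two gaps of $H$ in the forest of $f$, such that*
$$Y-|U|<\operatorname{out}(g)\le Y.$$

*Proof.* We use induction on the decomposition and call $Y$ the *target*. For an arc, $\Phi(x)=\operatorname{out}(f)$, so there is nothing to prove. Let $H$ be composed of $H_1$ and $H_2$, and let $f_1,f_2$ be the restrictions of $f$, with the sentinels they inherit.

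A unit that is free in $H_i$ has no fork in its tree inside $H_i$. Deleting free input units from $f_i$ therefore gives a flow $f_i'$ that, with the remaining sentinels, has the same plan as $f_i$. In particular,
$$\operatorname{out}(f_i')\ge\Phi_i(\operatorname{in}(f_i')).\tag{5}$$
Since only whole trees are deleted, every gap for $f_i'$ is a gap for $f_i$.

*Parallel composition.* Gaps of $H_1$ and $H_2$ are gaps of $H$. Let $x_i$ and $y_i$ be the input and output of $f_i$.

First suppose that $\Phi_1(x_1)+\Phi_2(x_2)\le Y$. If $\Phi_1(x_1)+y_2\le Y$, keep $f_2$ and apply induction to $f_1$ with target $Y-y_2$. Otherwise, replace $f_1$ by a flow attaining $\Phi_1(x_1)$ and apply induction to $f_2$ with target $Y-\Phi_1(x_1)$.

Now suppose that $\Phi_1(x_1)+\Phi_2(x_2)>Y$. By (2) and symmetry, we may assume that
$$\Phi_1(x_1-j)+\Phi_2(x_2+j)\le Y$$
for some $j\ge1$. Take the smallest such $j$. On $H_2$, use a flow attaining $\Phi_2(x_2+j)$. Since $x_1-j\ge r(H_1)$, we can delete $j$ free input units from $f_1$. Let $f_1'$ be the result.

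Suppose that the last deleted unit has $w$ descendants at the sink. At most one of them is a sentinel, so the others form a union $U$ of two gaps with $|U|\ge w-1$. Apply (5) just before the last deletion. As the increments of $\Phi_2$ are at least 1 and $j$ is minimal,
$$\operatorname{out}(f_1')+\Phi_2(x_2+j)\ \ge\ \Phi_1(x_1-j+1)-w+\Phi_2(x_2+j-1)+1\ >\ Y-|U|.$$
If the left side is at most $Y$, we use $f_1'$ on $H_1$. Otherwise, we apply induction to $f_1'$ with target $Y-\Phi_2(x_2+j)$, which is at least $\Phi_1(x_1-j)$.

*Series composition.* A gap of $H_2$ is a gap of $H$. So is the set of output units of $H$ that descend from a gap of $H_1$. Let $z=\operatorname{out}(f_1)$. If $\Phi_2(z)\le Y$, keep $f_1$ and apply induction to $f_2$ with target $Y$.

Otherwise, let $z'$ be the largest integer with $\Phi_2(z')\le Y$. By (3), $\Phi_1(x)\le z'<z$. Apply induction to $f_1$ with target $z'$. This gives a flow $g_1$ with output $z''$ and a union $U_1$ of two gaps of $H_1$ such that
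$$1\le d:=z'+1-z''\le|U_1|.$$
Let $U$ be the set of output units of $H$ that descend from $U_1$.

By (4), $z''\ge r(H_2)$. So $f_2$ has at least $z-z''\ge d$ free input units, and all units of $U_1$ are among the free ones. Delete $z-z''$ free units from $f_2$ in such a way that the last $d$ belong to $U_1$. Before these last $d$ deletions the input is $z'+1$, so by (5) the output exceeds $Y$. The last $d$ deletions remove at most $|U|$ output units.

The resulting flow $f_2'$ thus has input $z''$ and output greater than $Y-|U|$. If its output is at most $Y$, concatenate $g_1$ and $f_2'$. Otherwise, $\Phi_2(z'')\le Y<\operatorname{out}(f_2')$. We then apply induction to $f_2'$ with target $Y$ and concatenate $g_1$ with the result.

*Running time.* There is at most one recursive call for each part. The numbers $j$ and $z'$ can be read off the piecewise linear curves. Each node holds at most $|Z|$ sentinels, so every deleted set can be chosen as a union of $\mathcal O(|Z|+1)$ intervals. □

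**Corollary 3.3.** *For every flow $f$ on $H$ with input $x$ and output $y$, there is a basic curve $\Phi$ with $\Phi(x)\le y$ and the following property. Given $f$ and an integer $Y\in[\Phi(x),y]$, a flow with input $x$ and output in $[Y-2\eta y,Y]$ can be found in time polynomial in $L$ and $K$.*

*Proof.* Let $Z$ consist of the output units whose number is a multiple of $\lfloor\eta y\rfloor+1$. Then $|Z|\le K$, and each gap has at most $\eta y$ units. Use $f$ itself if $Y=y$, and Lemma 3.2 otherwise. □

### 3.2 Approximation Scheme

Partition the nonnegative integers into consecutive *blocks* of the form $[a,\lfloor(1+\delta)a\rfloor]$, starting with $a=0$. Every integer below $1/\delta$ forms a block of its own, and any two members $a',a''$ of a block satisfy $a'\ge(1-\delta)a''$. Only $\mathcal O(L/\delta)$ blocks contain an input or output of a flow.

We first show that one flow can stand in for all smaller inputs in its block.

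**Lemma 3.4.** *Given a flow $f$ on $H$ with input $x$ and output $y$, one can compute, in time polynomial in $L$ and $K$, a curve $\Phi^f$ that is defined at every $x'\le x$ in the block of $x$ and satisfies $(1-\delta)y\le\Phi^f(x')\le y$ there.*

*Proof.* Let $a$ be the first member of the block. Since $x-a\le\delta x$, there are $1/\delta$ disjoint intervals of $x-a$ input units each. Delete one with the fewest descendants at the sink. This gives a flow $f'\le f$ with input $a$ and output at least $(1-\delta)y$.

Let $r(H')$ be the input of $f'$ on $H'$. By (1), $r$ is a plan. Let $\Phi^f$ be the curve of $(r,f)$, so that $f$ serves as the capacity vector. It is defined at $a$ and at $x$, hence in between. Every flow $g$ admitted in its definition satisfies $f'\le g\le f$, which gives the bounds. □

We now compute a list $\mathcal C(H)$ of curves for each component $H$, from the leaves to the root. The list contains the basic curves of $H$. For an arc, it contains nothing else. If $H$ is composed of $H_1$ and $H_2$, further curves are added as follows.

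1. Cut every curve of $\mathcal C(H_1)$ and $\mathcal C(H_2)$ into *segments*, that is, into its restrictions to the maximal intervals on which its value stays in one block.

2. Combine each segment for $H_1$ with each segment for $H_2$ by the right side of (2) or (3), according to the composition, wherever that expression is defined. The points $(x,y)$ on the graphs of the resulting functions are the *candidates*. Each candidate is the input and output of a flow on $H$.

3. Call a candidate $(x,y)$ *settled* if some basic curve $\Phi$ of $H$ satisfies $(1-\delta)y\le\Phi(x)\le y$. For each pair of blocks $I,J$ such that $I\times J$ contains an unsettled candidate, choose one, $(\bar x,\bar y)$, with $\bar x$ maximum. Compute a flow $\bar f$ with this input and output.

4. For each such pair of blocks, compute a flow $\bar g$ with input $\bar x$ and
$$(1-\delta-2\eta)\bar y\le\operatorname{out}(\bar g)\le\min J.\tag{6}$$
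Add $\Phi^{\bar f}$ and $\Phi^{\bar g}$ to $\mathcal C(H)$.

To see that Step 4 is possible, let $\Phi$ be the basic curve that Corollary 3.3 assigns to $\bar f$. We have $\Phi(\bar x)\le\bar y$. Since the candidate is unsettled, it follows that $\Phi(\bar x)<(1-\delta)\bar y\le\min J$. The target $Y=\min J$ now gives (6).

The curve $\Phi^{\bar f}$ loses very little, but it may exceed a permitted output. The curve $\Phi^{\bar g}$ is safe, but it may lose a fraction of about $2\eta$. We need the latter only when almost nothing has been lost so far, so these larger losses do not accumulate.

The following lemma makes this precise. The parameter $\sigma$ pays for splitting a loss into integral parts, and $a^+$ denotes $\max(a,0)$.

**Lemma 3.5.** *Let $f$ be a flow on $H$ with input $x$ and output $y$. Let $\theta\ge3\eta$ and $|H|-1\le\sigma\le m$ be reals such that $\theta_H:=\theta+3\delta(|H|-1)\le1$. For every integer $x'$ with*
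$$0\le x-x'\le(\theta x-\sigma)^+,$$
*there is a curve $\Phi\in\mathcal C(H)$ that is defined at $x'$ and satisfies*
$$0\le y-\Phi(x')\le(\theta_Hy-\sigma)^+.$$

*Proof.* We use induction on the decomposition. For an arc, take the curve of the zero plan and multiply the hypothesis by $\gamma_e\ge1$.

Let $H$ be composed of $H_1$ and $H_2$, and put $\theta'=\theta_H-3\delta$. We first find an integer $y'$ and a candidate $(x',y'')$ with
$$0\le y-y'\le(\theta'y-\sigma)^+,\qquad(1-\delta)y'\le y''\le y'.\tag{7}$$

*Series composition.* Apply induction to $H_1$ with parameters $\theta$ and $\sigma$. Use the value obtained as the new input of $H_2$, and apply induction with parameters $\theta_{H_1}$ and $\sigma$. Since $\theta_{H_1}+3\delta(|H_2|-1)=\theta'$, this gives (7) with $y''=y'$.

*Parallel composition.* Let $x_i,y_i$ be the input and output of $f$ on $H_i$. Put $d=x-x'$ and $a_i=\theta x_i-|H_i|+1$. If $d>0$, then
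$$\lfloor a_1\rfloor+\lfloor a_2\rfloor>\theta x-|H|\ge d-1.$$
So in any case we can write $d=d_1+d_2$ with integers $0\le d_i\le a_i^+$. Put $\tau_i=\theta x_i-d_i\ge0$. Let $\sigma_i=m$ if $d_i=0$, and $\sigma_i=\min(m,\tau_i)$ otherwise.

Induction applies to $H_i$ with parameters $\theta,\sigma_i$ and input $x_i-d_i$. It gives values $y_i'$ with
$$0\le y_i-y_i'\le(\theta'y_i-\sigma_i)^+.$$
Put $y'=y_1'+y_2'$. If $d=0$, then $\sigma_1=\sigma_2=m$, and adding these bounds gives the first part of (7). If $d>0$, we use
$$y_i-y_i'\le\theta'y_i-\min(m,\tau_i).$$
For $y_i'<y_i$, this holds because $\sigma_i\ge\min(m,\tau_i)$. For $y_i'=y_i$, it holds because $\theta'y_i\ge\theta x_i\ge\tau_i$ by (1). Now $\tau_1+\tau_2=\theta x-d\ge\sigma$, so $\min(m,\tau_1)+\min(m,\tau_2)\ge\sigma$. Adding again gives the first part of (7).

Finally, combine the two segments containing the points $(x_i-d_i,y_i')$. The resulting function has a value $y''\le y'$ at $x'$. Each segment takes its values in one block, so $y''\ge(1-\delta)y'$.

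*From the candidate to the list.* Suppose first that $y'<1/\delta$. Integrality gives $y''=y'$, and both $y'$ and $x'\le y'$ form blocks of their own. If the candidate is settled, a basic curve has value exactly $y'$ at $x'$. Otherwise the candidate is chosen in Step 3, and $\Phi^{\bar f}(x')=y'$. In both cases (7) proves the claim.

Now let $y'\ge1/\delta$. Then $\eta y\ge m\ge\sigma$, and (7) gives $y-y'\le\theta'y-\sigma$. Any value in $[y'-3\delta y,\,y]$ at $x'$ therefore suffices. If the candidate is settled, a basic curve has such a value.

Otherwise, let $I\times J$ be the pair of blocks containing the candidate, and let $(\bar x,\bar y)$ be the point chosen for it. Since $x'\le\bar x$, both $\Phi^{\bar f}$ and $\Phi^{\bar g}$ are defined at $x'$. If $\bar y\le y$, then
$$y\ge\Phi^{\bar f}(x')\ge(1-\delta)\bar y\ge(1-\delta)^3y'\ge y'-3\delta y.$$
If $\bar y>y$, then (6) and $\min J\le y''\le y$ give
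$$y\ge\Phi^{\bar g}(x')\ge(1-2\delta-2\eta)y.$$
This also suffices. Indeed, $\theta_H\ge3\eta+3\delta$ and $\eta y\ge\sigma$ imply $(2\delta+2\eta)y\le\theta_Hy-\sigma$. □

**Theorem 3.6.** *For an sp graph with positive integral multipliers and $0<\varepsilon<1$, a flow with at least $1-\varepsilon$ times the maximum output can be computed in time $(m/\varepsilon)^{\mathcal O(1/\varepsilon)}L^{\mathcal O(1)}$.*

*Proof.* Return a flow attaining the largest value of any curve in $\mathcal C(G)$. Apply Lemma 3.5 to a maximum flow, with $x'=x$, $\theta=3\eta$ and $\sigma=m$. Since $\theta_G\le6\eta\le\varepsilon$, the guarantee follows.

Every list has $(mK)^{\mathcal O(K)}+\mathcal O(L^2/\delta^2)$ curves, regardless of the lengths of the lists below it. Each curve has $\mathcal O(L/\delta)$ segments. Segments are increasing and convex on intervals, so the functions in Step 2, and flows realizing their points, are computed as in Lemma 2.2.

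Step 3 does not require listing the candidates. Cut the domain of a function from Step 2 at its own breakpoints and at the breakpoints and domain ends of all basic curves. On each part, lying in $I\times J$ and being settled by a given basic curve are described by linear inequalities in $x$. So $\bar x$ can be found by sorting $(mK)^{\mathcal O(K)}$ interval ends.

Step 4 takes polynomial time for each pair of blocks. The total is $(mK)^{\mathcal O(K)}L^{\mathcal O(1)}$. □

## 4 Lower Bounds

We reduce from *Sized Subset Sum*. Given positive integers $a_1,\dots,a_n,T$ and $1\le k\le n$, the question is whether some set $I$ of exactly $k$ indices has $a(I):=\sum_{i\in I}a_i=T$. This problem is NP-complete. We also use the lower bound of Pătraşcu and Williams [12] for $k$-SUM, in the following form. Unless ETH fails, there is an $\alpha>0$ such that, for infinitely many fixed $k$, instances of length $\ell$ cannot be decided in time $\mathcal O(\ell^{\alpha k})$.

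The set $S$ need not contain 1, so we need a gadget that uses a single multiplier. Unspecified capacities are chosen large enough to impose no restriction.

**Lemma 4.1.** *Let $p\ge2$ and $q\ge1$ be coprime, and put $\Delta=p(p-q)$. For integers $\lambda\ge1$ and $0\le\beta\le p^\lambda/q$, there is an sp graph with $\lambda+3$ arcs, all with multiplier $p/q$, that has exactly one nonzero flow. This flow has input $q^{\lambda+1}$ and output $p^{\lambda+1}+\Delta\beta$.*

*Proof.* Take a path of $\lambda$ arcs whose first arc has capacity $q^{\lambda+1}$. Follow it by two parallel branches. One is an arc of capacity $q(p^\lambda-q\beta)$. The other is a path of two arcs whose first arc has capacity $q^2\beta$.

The amount entering any arc is a multiple of $q$. For input $x$, the amount $xp^\lambda/q^\lambda$ at the branching node is therefore a multiple of $q$. Hence $x\in\{0,q^{\lambda+1}\}$. In the second case, $qp^\lambda$ units arrive there and saturate both branches. The resulting flow is integral and has output $p(p^\lambda-q\beta)+p^2\beta$. □

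We call this graph an *amplifier*. For $q=1$, every integer $N\ge p^2$ with $N\equiv p\pmod\Delta$ is the output of an amplifier with input 1 and $\mathcal O(\log N)$ arcs.

The next reduction writes the equation $a(I)=T$ as two packing constraints. This idea is known from the two-dimensional knapsack problem [8, 10, 11]. Here, one of the constraints comes from an input that has to be accepted in full.

**Theorem 4.2.** *Fix an integer $p\ge2$. From an instance of Sized Subset Sum, one can construct in polynomial time a number $V>0$ and an sp graph with all multipliers equal to $p$ such that the maximum output is $V$ for a yes-instance and at most $(1-\frac1{2k})V$ for a no-instance.*

*Proof.* Put $\Delta=p(p-1)$ and $A=\max_ia_i$. We may assume that $T\le kA$. Let $u_i=\Delta(A-a_i)$ for $1\le i\le n$. Choose the smallest integers $X,B\equiv p\pmod\Delta$ with
$$X\ge p^2+n+\sum_{i=1}^nu_i,\qquad B\ge2(\Delta nA+pX),$$
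and put
$$B_i=B+\Delta a_i,\qquad u_0=X-k-\sum_{i=1}^nu_i+\Delta(kA-T),\qquad Y=p(kB+\Delta T)+p^2(X-k).$$

For $1\le i\le n$, the graph $G_i$ consists of an amplifier with output $B_i$ in parallel with an arc of capacity $u_i$, followed by an arc of capacity $B_i$. If the amplifier is used, it fills the last arc, so $G_i$ has input 1 and output $pB_i$. Otherwise, $G_i$ accepts any input up to $u_i$ and multiplies it by $p^2$, since $pu_i\le B_i$. Let $G_0$ be a path of two arcs whose first arc has capacity $u_0$.

The graph $G$ is the series composition of an amplifier with output $X$, the parallel composition of $G_0,\dots,G_n$, and an arc of capacity $Y$.

In a nonzero flow, let $I\subseteq\{1,\dots,n\}$ index the graphs $G_i$ whose amplifiers are used. The amount entering the last arc of $G$ is
$$W(I)=p\bigl(|I|B+\Delta a(I)\bigr)+p^2(X-|I|).$$
A set $I$ occurs in this way if and only if
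$$X-|I|\le u_0+\sum_{i\ge1,\ i\notin I}u_i\qquad\text{and}\qquad W(I)\le Y.$$

For $|I|=k$, these conditions read $a(I)\ge T$ and $a(I)\le T$, and together they give $W(I)=Y$. For $|I|>k$, we have $W(I)\ge p(k+1)B>Y$. For $|I|<k$, we have $W(I)\le p(k-\frac12)B\le(1-\frac1{2k})Y$. So $V=pY$ has the required property. □

An approximation algorithm with $\varepsilon=1/(3k)$ therefore decides Sized Subset Sum. This gives both lower bounds in Theorem 1.1(b). Together with Theorem 3.6, part (b) is proved.

In case (c), the set $S$ contains a number whose reduced numerator is at least 2, and a number whose reduced denominator is at least 2. These may be the same number. Hence the following theorem completes the proof of Theorem 1.1.

**Theorem 4.3.** *Fix reduced fractions $p/q$ and $p'/q'$ with $p\ge2$ and $q'\ge2$. It is NP-hard to decide whether an sp graph with multipliers in $\{p/q,\,p'/q'\}$ has a flow with positive output.*

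*Proof.* Put $\Delta=p(p-q)$ and $d=|p-q|\ge1$. We may assume that $d$ divides $k+1$. To achieve this, add a suitable number $j<d$ of items of size $M=1+\sum_ia_i$, and replace $k$ and $T$ by $k+j$ and $T+jM$. Every solution must use all new items.

Let $\lambda$ be minimal with $p^\lambda>(q+|\Delta|)(T+\sum_ia_i)$, and put $B=p^{\lambda+1}$ and $W=kB+\Delta T$. For each $i$, take an amplifier with multiplier $p/q$ and output $B+\Delta a_i$. This output lies strictly between 0 and $2B$. Since $|\Delta|\cdot|a(I)-T|<B$, the outputs indexed by $I$ sum to $W$ if and only if $|I|=k$ and $a(I)=T$.

Let $Q=(q')^\mu$ be the smallest power of $q'$ with $Q\ge2nB$. Then $W$ and all these sums lie in $[0,Q)$. Choose the smallest $\lambda_0\ge\lambda$ with
$$p^{\lambda_0}\ge qQ\qquad\text{and}\qquad p^{\lambda_0}\equiv p^\lambda\pmod d.$$
It exists and is polynomially bounded, because $p$ and $d$ are coprime constants. As $d$ divides $k+1$, the number $p^{\lambda_0+1}+W$ is divisible by $\Delta$. Choose $0\le\beta<Q$ with
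$$\beta\equiv-(p^{\lambda_0+1}+W)/\Delta\pmod Q.$$
Lemma 4.1 gives an extra amplifier with output $p^{\lambda_0+1}+\Delta\beta\equiv-W\pmod Q$.

Compose all $n+1$ amplifiers in parallel, and append a path of $\mu$ arcs with multiplier $p'/q'$. This path accepts exactly the multiples of $Q$. A nonzero flow must use the extra amplifier, since the others together supply less than $Q$. Their contribution must then be congruent to $W$ modulo $Q$, and hence equal to $W$. Conversely, any set of amplifiers contributing $W$ gives a flow with positive output. □

The restriction to sp graphs cannot be dropped from the positive results, even for acyclic graphs of treewidth at most three. Consider a Partition instance $a_1,\dots,a_n$ with sum $2T$, and take the following arcs:

- $(s,v)$, with capacity 1 and multiplier $n$,
- $(v,w_i)$ for each $i$, with capacity 1 and multiplier 1,
- $(w_i,v_1)$ and $(w_i,v_2)$ for each $i$, with capacity 1 and multiplier $a_i$,
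- $(v_1,t)$ and $(v_2,t)$, with capacity $T$ and multiplier 1.

The bags $\{s,v\}$, $\{v,v_1,v_2,w_i\}$ and $\{v_1,v_2,t\}$ show that the treewidth is at most three. A nonzero flow exists if and only if the numbers can be split into two sets of sum $T$. So on such graphs it is NP-hard to decide whether the optimum is positive, both for integral multipliers and, after reversing the network, for unit fractions.

## References

[1] W.W. Bein, P. Brucker, and A. Tamir. Minimum cost flow algorithms for series-parallel networks. *Discrete Applied Mathematics*, 10(2):117–124, 1985.

[2] K. Beygang, S.O. Krumke, and C. Zeck. Generalized max flow in series-parallel graphs. Report in Wirtschaftsmathematik 125, TU Kaiserslautern, 2010.

[3] H. Booth and R.E. Tarjan. Finding the minimum-cost maximum flow in a series-parallel network. *Journal of Algorithms*, 15(3):416–446, 1993.

[4] B. Engels, S.O. Krumke, R. Schrader, and C. Zeck. Integer flow with multipliers: The special case of multipliers 1 and 2. In *CTW*, pages 239–243, 2009.

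[5] B. Engels and R. Schrader. Freight car dispatching with generalized flows. *Networks*, 66(1):33–39, 2015.

[6] M. Holzhauser, S.O. Krumke, and C. Thielen. Convex generalized flows. *Discrete Applied Mathematics*, 190–191:86–99, 2015.

[7] O.H. Ibarra and C.E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22(4):463–468, 1975.

[8] K. Jansen, F. Land, and K. Land. Bounding the running time of algorithms for scheduling and packing problems. *SIAM Journal on Discrete Mathematics*, 30(1):343–366, 2016.

[9] S.O. Krumke and C. Zeck. Generalized max flow in series-parallel graphs. *Discrete Optimization*, 10(2):155–162, 2013.

[10] A. Kulik and H. Shachnai. There is no EPTAS for two-dimensional knapsack. *Information Processing Letters*, 110(16):707–710, 2010.

[11] M.J. Magazine and M.-S. Chern. A note on approximation schemes for multidimensional knapsack problems. *Mathematics of Operations Research*, 9(2):244–247, 1984.

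[12] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *SODA*, pages 1065–1075, 2010.

[13] S. Sahni. Computationally related problems. *SIAM Journal on Computing*, 3(4):262–279, 1974.

[14] S. Sahni. Approximate algorithms for the 0/1 knapsack problem. *Journal of the ACM*, 22(1):115–124, 1975.

[15] J. Valdes, R.E. Tarjan, and E.L. Lawler. The recognition of series parallel digraphs. In *STOC*, pages 1–12, 1979.
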